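# Lower Tails of Dual Densities for Monotone Convex Functions on $L^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kupper and Svindland showed that bounded densities suffice to represent any monotone convex function on $L^0$ which is lower semi-continuous in probability and monotone continuous. On a standard atomless probability space we construct such a function for which no dual density is bounded away from zero on its support. No moment condition on the reciprocals of the densities, under any equivalent reference measure, is compatible with its representation on all of $L^0$. The function is sublinear and, on the unit ball of $L^\infty$, arbitrarily close to Average Value at Risk. We deduce that in the representation theorem the densities cannot be confined to a proper law-invariant subspace of $L^\infty$, nor their reciprocals to a proper law-invariant solid subspace of $L^0$.¹

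¹ MSC: 46A16, 46A20, 46E30, 91G70. Key words: monotone convex function, duality, lower bounds of densities, Osgood's condition.

## 1 Introduction

A dual representation describes an agent's evaluation of random payoffs as a penalized worst case over scenarios $\mathbb Q$. Each scenario comes with its own model space $L^1(\mathbb Q)$, and in order to compare agents one would like to relate these spaces to a common reference measure $\mathbb P$. An upper bound on $d\mathbb Q/d\mathbb P$ gives $L^1(\mathbb P)\subset L^1(\mathbb Q)$. A lower bound on the support of $\mathbb Q$ gives the reverse inclusion on that event. The bipolar theorem of Brannath and Schachermayer [3] for subsets of $L^0_+$ uses arbitrary non-negative densities. Kupper and Svindland [7] proved that bounded densities are enough, both there and for a large class of monotone convex functions on $L^0$. We ask how much further the set of densities can be reduced.

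There is reason to expect two-sided bounds. Lower semi-continuity in probability allows one to choose densities which vanish on any sufficiently small event; see Delbaen [4, section 5] for the coherent case, and proposition 2.7 below. And every density is bounded away from zero on its support once a small event has been discarded. For the sets in [3], and for all law-invariant functions covered by [7], even densities with finitely many values suffice (example 2.9).

We show that this expectation is wrong. We construct one function, satisfying the hypotheses of both main theorems of [7], such that any family of densities representing it contains members whose reciprocals, taken on their supports, have heavier tails than any prescribed random variable. Changing the reference measure does not help. The same function shows that the bounded densities of [7] are optimal among law-invariant classes, in the sense of theorem 2.6. The construction rests on a differential inequality whose solutions can leave zero at any time, as in Osgood's non-uniqueness criterion [11], but only very slowly. The first feature yields lower semi-continuity, and the second yields the small values.

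The closest earlier work we know is by Rokhlin and Schachermayer [14] and Rokhlin [13]. They characterize when a pricing density dominates a given random variable, and give markets in which no pricing density is bounded away from zero on $\Omega$. There the lower bound is prescribed in advance. Here the density may choose its own support, and this freedom removes the obstruction in, for instance, [14, example 2]. Two devices in our construction, pairs of states with a fixed density ratio and a sequence of small independent events, also occur in [14, examples 2 and 3]. For later work on bipolar theorems and on model spaces for monotone convex functions see [1, 8, 9, 12].

Section 2 states the results, derives their consequences and gives examples. In section 3 we construct and study a convex set $\mathcal K$ from which the dual densities are taken. The two main theorems are proved in section 4.

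## 2 Restrictions of the Dual Representation

We work on a standard atomless probability space $(\Omega,\mathcal F,\mathbb P)$, that is, one isomorphic modulo null sets to the Lebesgue interval. The space $L^0$ carries the complete metric $d(X,Y)=E[|X-Y|\wedge1]$. As in [7], $E[Y]:=E[Y^+]-E[Y^-]$ and $\infty-\infty:=-\infty$. For $Z\in L^0_+$ we put
$$Z^\dagger:=1/Z\ \text{ on }\{Z>0\},\qquad Z^\dagger:=0\ \text{ on }\{Z=0\}.$$
For $R,V\in L^0_+$ we write $R\succ V$ if $\mathbb P(R>t)>\mathbb P(V>t)$ for all sufficiently large $t$. A subset of $L^0$ is *law-invariant* if with $X$ it contains every random variable with the same distribution. A linear subspace is *solid* if with $X$ it contains every $Y$ such that $|Y|\le|X|$.

Let $\Psi$ be the class of all $\psi:L^0\to(-\infty,\infty]$, not identically $\infty$, which are convex, monotone (increasing), lower semi-continuous (l.s.c.) in probability, and satisfy

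*monotone continuity:* $\psi(X\vee(-n))\to\psi(X)$ whenever $X$ is bounded from above and $\psi(X)<\infty$.

By [7, theorem 2.1], every $\psi\in\Psi$ satisfies
$$\psi(X)=\sup_{Z\in L^\infty_+}\big(E[ZX]-\psi^*(Z)\big),\quad X\in L^0,\qquad\text{where}\quad\psi^*(Z)=\sup_{Y\in L^\infty}\big(E[ZY]-\psi(Y)\big).\tag{2.1}$$
We say that $\mathcal T\subset L^\infty_+$ *represents* $\psi$ if (2.1) remains true for all $X\in L^0$ when $Z$ ranges over $\mathcal T$ only.

Let $\Psi_0$ consist of those $\psi\in\Psi$ which also meet the hypotheses of the subgradient theorem [7, theorem 2.9]:

*normalization:* $\psi(0)=0$ and $\psi$ is finite on constants;

*sensitivity:* $\psi(|X|)>0$ for $X\ne0$;

*bounded continuity:* $\psi(X^j)\downarrow\psi(X)$ whenever $X^j\downarrow X$ with $X^j,X\in L^\infty$.

### 2.1 Densities with Heavy Lower Tails

For $M>1$ let $D_M:=\{Z\mid 0\le Z\le M,\ E[Z]=1\}$ and $\psi_M(X):=\sup_{Z\in D_M}E[ZX]$. This is the Average Value at Risk of the loss $X$ at level $1/M$.

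**Theorem 2.1.** *Let $M>1$, $\eta>0$ and $V_0\in L^0_+$. There is a non-empty convex set $D\subset D_M$ such that*
$$\psi(X):=\sup_{Z\in D}E[ZX],\qquad X\in L^0,$$
*belongs to $\Psi_0$, its conjugate $\psi^*$ is $0$ on $D$ and $\infty$ elsewhere, and the following hold.*

*(i) $0\le\psi_M(X)-\psi(X)\le\eta\|X\|_\infty$ for all $X\in L^\infty$.*

*(ii) Every $Z\in D$ satisfies $Z^\dagger\succ V_0$. In particular, no $Z\in D$ is bounded away from zero on $\{Z>0\}$.*

*(iii) For every $V\in L^0_+$ there is $X\in L^0_-$ such that every $Z\in D$ with $E[ZX]>-\infty$ satisfies $Z^\dagger\succ V$.*

*(iv) No proper law-invariant linear subspace of $L^\infty$ meets $D$.*

**Theorem 2.2.** *The set $D$ in theorem 2.1 can be chosen so that, in addition, the following hold.*

*(i) Let $\mathcal B\subset L^0$ be a countable union of sets which are bounded in probability. Then for all $X$ in a dense $G_\delta$ subset of $L^0_-$,*
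$$E[ZX]=-\infty\quad\text{for every }Z\in D\text{ with }Z^\dagger\in\mathcal B.$$

*(ii) For every event $B$ with $\mathbb P(B)>0$ and all sufficiently large $t$ there is $Y\in L^\infty$ such that*
$$\psi(Y)\le0,\qquad Y\ge-1\text{ on }B,\qquad\mathbb P(B\cap\{Y\ge t\})>\mathbb P(V_0>t).$$

Both theorems are proved in section 4.

**Remark 2.3.** In theorem 2.1(iii) the function is fixed before $V$ is chosen. This is possible only because payoffs range over $L^0$. Indeed, a countable $L^1$-dense subset of $D$ determines $\psi$ on $L^\infty$, and a single $V$ has heavier tails than the reciprocals of all its members. Note also that by [7, theorem 2.9] the supremum defining $\psi(X)$ is attained at every $X\le0$. So (iii) applies in particular to $\sigma$-additive subgradients. $\diamond$

**Corollary 2.4.** *Let $\psi$ be as in theorem 2.2. Let $\mathbb P'\sim\mathbb P$ have density $W$, and let $\varphi:(0,\infty)\to[0,\infty)$ be measurable with $\varphi(z)\to\infty$ as $z\downarrow0$. If the supremum in (2.1) is restricted to those $Z$ with*
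$$E_{\mathbb P'}\big[\varphi(Z/W)1_{\{Z>0\}}\big]<\infty,\tag{2.2}$$
*then it equals $-\infty$ on a dense $G_\delta$ subset of $L^0_-$, whereas $\psi$ is finite on $L^0_-$.*

*Proof.* If the expectation in (2.2) is at most $i$, then $\mathbb P'(WZ^\dagger>t)\le i/\inf_{z<1/t}\varphi(z)$ for large $t$. Boundedness in probability is preserved by equivalent changes of measure and by division by $W$. Hence for each $i\in\mathbb N$ these $Z^\dagger$ form a set which is bounded in probability, and theorem 2.2(i) applies. $\square$

For $Z=d\mathbb Q/d\mathbb P$ we have $Z/W=d\mathbb Q/d\mathbb P'$. With $\varphi(z)=\log^+(1/z)$, condition (2.2) says that $\mathbb P'(\,\cdot\mid Z>0)$ has finite relative entropy with respect to $\mathbb Q$.

**Remark 2.5.** Regard $\mathcal C:=\{\psi\le0\}$ as the cone of claims available at no cost. It is closed in probability and $\mathcal C\cap L^0_+=\{0\}$. Let $U:(0,\infty)\to\mathbb R$ be increasing and unbounded from above, and choose $V_0$ with $(U(t)\wedge t)\,\mathbb P(V_0>t)\to\infty$. Theorem 2.2(ii) shows that for *every* event $B$ of positive probability
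$$\sup\big\{E[U(2+Y)\mid B]\ \big|\ Y\in\mathcal C\cap L^\infty,\ Y\ge-1\text{ on }B\big\}=\infty.$$
Likewise, the gain-loss ratio of [2], computed on $B$, is unbounded over $\mathcal C\cap L^\infty$. Our construction uses inequality constraints, which correspond to constrained trading. We do not know whether a frictionless market can behave in the same way. $\diamond$

### 2.2 Optimality of the Bounded Densities

**Theorem 2.6.** *Let $\mathcal Y$ be a law-invariant linear subspace of $L^\infty$, let $\mathcal X$ be a law-invariant solid linear subspace of $L^0$, and put $\mathcal T:=\{Z\in\mathcal Y\mid Z\ge0,\ Z^\dagger\in\mathcal X\}$. Fix any function $\psi$ as in theorem 2.1. The following are equivalent:*

*(a) $\mathcal T$ represents every function in $\Psi$;*

*(b) $\mathcal T$ represents $\psi$;*

*(c) $\mathcal Y=L^\infty$ and $\mathcal X=L^0$.*

*Proof.* The implication (c)$\Rightarrow$(a) is (2.1), and (a)$\Rightarrow$(b) is trivial. Assume (b). Then $\mathcal T$ meets $D$, so $\mathcal Y=L^\infty$ by theorem 2.1(iv). Moreover $\mathcal X\neq\{0\}$. By solidity, $\mathcal X$ contains the indicator of an event of positive probability. Finitely many events of the same probability cover $\Omega$, so $\mathcal X$ contains the constants.

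Let $V\in L^0_+$ and take $X$ from theorem 2.1(iii). Since $\psi(X)>-\infty$, some $Z\in\mathcal T\cap D$ has $E[ZX]>-\infty$. Thus $Z^\dagger\in\mathcal X$ and $Z^\dagger\succ V$. For large $s$ we obtain $\mathbb P((V-s)^+>t)\le\mathbb P(Z^\dagger>t)$ for all $t\ge0$. Composing both quantile functions with one uniform random variable, and using law invariance and solidity, gives $(V-s)^+\in\mathcal X$. Hence $V\in\mathcal X$. $\square$

The next proposition describes a reduction which is always possible. It adapts to $\Psi$ an observation made for coherent risk measures in [4, section 5].

**Proposition 2.7.** *Let $\psi\in\Psi$, $X\in L^0$ and $c<\psi(X)$. There is $\delta>0$ such that for every event $A$ with $\mathbb P(A)<\delta$, some $Z\in L^\infty_+$ vanishes on $A$ and satisfies $E[ZX]-\psi^*(Z)>c$.*

*Proof.* Fix $c'\in(c,\psi(X))$ and $X'$ with $\psi(X')<\infty$. Choose $\delta>0$ such that $\psi>c'$ within distance $3\delta$ of $X$, and $\psi>\psi(X')-1$ within distance $3\delta$ of $X'$. Given $A$, pick $B\subset A^c$ with $\mathbb P(B^c)<2\delta$ on which $X$ and $X'$ are bounded. Define a monotone convex function on $L^1(B)$ by
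$$g(Y):=\inf\{\psi(Y')\mid Y'\in L^0,\ Y'=Y\text{ on }B\}.$$
On the $L^1(B)$-balls of radius $\delta$ around $X|_B$ and $X'|_B$ it is bounded below by $c'$ and $\psi(X')-1$, respectively. So its l.s.c. hull is at least $c'$ at $X|_B$. The hull is also finite at $X'|_B$, hence proper [5, chapter I, proposition 2.4].

The Fenchel–Moreau theorem yields $Z\in L^\infty(B)$ with $E[ZX1_B]-g^*(Z)>c$, and monotonicity forces $Z\ge0$. Extend $Z$ by zero. Since $g(Y|_B)\le\psi(Y)$ for $Y\in L^\infty$, we have $\psi^*(Z)\le g^*(Z)$. $\square$

**Remark 2.8.** Law invariance cannot be omitted from theorem 2.6. If $A_j\downarrow\emptyset$ and $\mathbb P(A_j)>0$, the bounded random variables which vanish on some $A_j$ form a proper solid subspace. By proposition 2.7 its positive cone represents every $\psi\in\Psi$. $\diamond$

### 2.3 Examples

**Example 2.9.** (*Solid Sets and Law-Invariant Functions*) In the setting of [3], simple densities suffice. If $X\ge0$ and $E[ZX]>1$ for some $Z$ in the polar, then by monotone convergence the same holds for a simple $Z'$ with $0\le Z'\le Z$, and $Z'$ lies in the polar too.

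Simple densities also represent every law-invariant $\psi\in\Psi$. This covers the entropic risk measure and the economic index of riskiness treated in [7]. Given $c<\psi(X)$, proposition 2.7 provides $Z$ with $E[ZX]-\psi^*(Z)>c$ which vanishes off an event $B$ on which $X$ is bounded. For a finite $\sigma$-algebra $\mathcal G$ containing $B$ we have
$$\psi^*(E[Z|\mathcal G])\le\psi^*(Z),$$
a familiar consequence of law invariance (compare [6, section 4.5]). To see it, let $T$ be an automorphism of the probability space which acts ergodically on each atom of $\mathcal G$. Then $E[Z|\mathcal G]$ is the $L^1$-limit of averages of the $Z\circ T^k$, while $\psi^*$ is $T$-invariant, convex and $L^1$-l.s.c. Finally, $E[Z|\mathcal G]$ vanishes off $B$, and is uniformly close to $Z$ for suitable $\mathcal G$. $\diamond$

**Example 2.10.** (*Peano's Equation*) The mechanism behind theorem 2.1 is visible in the convex set of bounded $z\ge0$ on $[0,1]$ with
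$$z(u)\le2\Big(\int_0^uz\Big)^{1/2}.$$
No non-zero solution is bounded away from zero on its support, since the right-hand side tends to zero at the left end of the support. The solutions are exactly the functions $z(u)=2h(u)\int_0^uh$ with $0\le h\le1$. Replacing $h$ by $h1_{A^c}$ removes any small set $A$ from the support at small cost. If $A$ contains the region where $z$ was small, such a region reappears further to the right. $\diamond$

## 3 The Set $\mathcal K$ and its Elements

Fix $M$, $\eta$ and $V_0$ as in theorem 2.1. Choose $p>0$ so small that, with $\gamma:=pM(3+\log M)$,
$$4pM\le1,\qquad M-\gamma>1,\qquad\gamma+\frac{\gamma M}{M-\gamma-1}\le\eta.\tag{3.1}$$
We may assume that $\Omega=[0,1]\times\{0,1,2\}$, and that on the three copies of $[0,1]$ the measure $\mathbb P$ equals $1-2p$, $p$ and $p$ times Lebesgue measure. A random variable $Z$ is then a triple $(Z_0,Z_1,Z_2)$ of functions on $[0,1]$. We write $|B|$ for the Lebesgue measure of $B$.

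Choose positive numbers $t_k\uparrow\infty$ and even integers $4\le n_1<n_2<\dots$ such that
$$\mathbb P(V_0>t_k)<p2^{-k}/8,\qquad e^{n_k/2}>t_{k+1}+1,\qquad k\ge1.\tag{3.2}$$
We use two kinds of indices.

- Let $N_0:=\{n_k\mid k\ge1\}$, and put $c_{n_k}:=p2^{-k}$ and $S_{n_k}:=\emptyset$.
- Let $N_1:=\{3,5,7,\dots\}$. Let $(c_n)_{n\in N_1}$ be a sequence in $\{p2^{-k}\mid k\ge1\}$ which takes each of these values infinitely often. Let $(S_n)_{n\in N_1}$ be Borel subsets of $[0,1]$, independent under Lebesgue measure, with $|S_n|=c_n$.

Put $N:=N_0\cup N_1$ and $\rho_n:=n/c_n$. Define $\mathcal K$ as the set of all $Z$ with $0\le Z\le M$ such that, for almost every $u\in[0,1]$,
$$Z_0(u)\le e^{-n}+\rho_n\Big(\int_{S_n}Z_1+\int_0^uZ_0\Big)\quad\text{for all }n\in N,\tag{3.3}$$
$$Z_2(u)=uZ_1(u).\tag{3.4}$$
The set $\mathcal K$ is convex, closed in $L^1$, and contains $0$. Condition (3.4) serves only for theorem 2.1(iv).

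The $n$-th inequality in (3.3) forces small values of $Z_0$ as soon as
$$\rho_n\int_{S_n}Z_1\le e^{-n},\tag{3.5}$$
which is automatic for $n\in N_0$. For a Borel set $B\subset[0,1]$ consider its initial piece
$$B^{(n)}:=\{u\in B\mid|B\cap[0,u]|\le c_n/4\},\qquad|B^{(n)}|=|B|\wedge(c_n/4).$$

**Lemma 3.1.** *Let $Z\in\mathcal K$.*

*(i) If $n\in N$ satisfies (3.5) and $Z_0$ vanishes off $B$, then $Z_0\le e^{-n/2}$ a.e. on $B^{(n)}$.*

*(ii) If $Z_1=0$, then $Z=0$.*

*Proof.* (i): Put $b(u):=2e^{-n}+\rho_n\int_0^uZ_0$. Then $Z_0\le b1_B$, so $(\log b)'\le\rho_n1_B$ a.e. For $u\in B^{(n)}$ this gives
$$b(u)\le2e^{-n}e^{\rho_nc_n/4}=2e^{-3n/4}\le e^{-n/2},$$
because $n\ge3$.

(ii): Now (3.5) holds for all $n$. Apply (i) with $B=\{Z_0>0\}$ to the infinitely many $n$ with $c_n=p/2$. We get $|\{0<Z_0\le e^{-n/2}\}|\ge|B|\wedge(p/8)$. The left-hand side tends to zero, so $Z_0=0$. By (3.4), $Z_2=0$ as well. $\square$

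For a bounded function $W\ge0$ on $[0,1]$ define
$$f_W(x):=M\wedge\inf_{n\in N}\Big(e^{-n}+\rho_n\Big(\int_{S_n}W+x\Big)\Big),\qquad x\ge0.$$
This function is concave, non-decreasing and upper semi-continuous, hence continuous. Since $\rho_n\ge n$, for each $x>0$ only finitely many $n$ matter on $[x,\infty)$, and this finite set can be chosen independently of $W$. In particular $f_W>0$ on $(0,\infty)$. The bound $Z_0\le M$ together with (3.3) is equivalent to $Z_0(u)\le f_{Z_1}(\int_0^uZ_0)$.

The next lemma says that $1/f_W$ is integrable at zero for *every* $W\ne0$, although $\sum_nc_n=\infty$. This is where the independence of the $S_n$ is used.

**Lemma 3.2.** *If $W\neq0$, then $\int_0^\infty(1/f_W-1/M)\,dx<\infty$. If $W\equiv M$, the integral is at most $p(1+\log M)$.*

*Proof.* Put $a_n:=\int_{S_n}W$ and $\ell_n(x):=e^{-n}+\rho_n(a_n+x)$. On $(0,\infty)$,
$$\frac1{f_W}-\frac1M\le\sum_{n\in N}\frac{1_{\{\ell_n<M\}}}{\ell_n}.$$
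The $n$-th term vanishes unless $n\in I:=\{n\mid a_n<Mc_n/n\}$. Its integral is at most $\rho_n^{-1}\log(Me^n)\le c_n(1+\log M)$. So it suffices to bound $\sum_{n\in I}c_n$. We have $\sum_{n\in N_0}c_n=p$, and $I=N_0$ if $W\equiv M$.

In general let $w:=\int_0^1W>0$. The functions $1_{S_n}-c_n$, $n\in N_1$, are orthogonal in $L^2[0,1]$ and have squared norms at most $c_n$. By Bessel's inequality,
$$\sum_{n\in N_1}\frac{(a_n-wc_n)^2}{c_n}\le\int_0^1W^2<\infty.$$
For $n\in I\cap N_1$ with $n\ge2M/w$ we have $a_n\le wc_n/2$, so the $n$-th term of this sum is at least $w^2c_n/4$. Hence $\sum_{n\in I}c_n<\infty$. $\square$

For $W\neq0$, the map $F_W(x):=\int_0^xdy/f_W(y)$ is therefore a homeomorphism of $[0,\infty)$. Its inverse $G_W$ is continuously differentiable, with $G_W(0)=0$ and $G_W'=f_W\circ G_W$. For measurable $h:[0,1]\to[0,1]$ we set
$$z[W,h](u):=h(u)\,f_W\Big(G_W\Big(\int_0^uh\Big)\Big),\qquad\text{so that}\qquad\int_0^uz[W,h]=G_W\Big(\int_0^uh\Big).\tag{3.6}$$

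**Lemma 3.3.** *Let $W\neq0$.*

*(i) The bounded solutions $z\ge0$ of $z(u)\le f_W(\int_0^uz)$ are exactly the functions $z[W,h]$.*

*(ii) If $0\le W^j\uparrow W$ with $W^j\ne0$, and $0\le h^j\uparrow h\le1$, then $z[W^j,h^j]\uparrow z[W,h]$ a.e.*

*Proof.* (i): By (3.6), each $z[W,h]$ is a solution. Conversely, let $z$ be a solution, $m(u):=\int_0^uz$ and $u_0:=\max\{u\mid m(u)=0\}$. Put $h:=0$ on $[0,u_0]$, where $z=0$ a.e., and $h:=z/f_W(m)$ on $(u_0,1]$. The continuous function $F_W\circ m$ vanishes on $[0,u_0]$, and is locally Lipschitz on $(u_0,1]$ with derivative $h$. Hence $m(u)=G_W(\int_0^uh)$ and $z=z[W,h]$.

(ii): Both $f_W$ and $G_W$ increase with $W$. So the sequence increases and is bounded by $z[W,h]$. For each $x>0$ we have $f_{W^j}\to f_W$ uniformly on $[x,\infty)$, because only finitely many $n$ matter there. By lemma 3.2 and dominated convergence, $F_{W^j}\downarrow F_W$.

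Fix $u$ with $s:=\int_0^uh>0$, and let $s_j:=\int_0^uh^j$. If $x<G_W(s)$, then $F_W(x)<s$, so $F_{W^j}(x)<s_j$ for large $j$. Thus $G_{W^j}(s_j)\uparrow G_W(s)>0$, and the asserted convergence holds at almost every such $u$. At almost every other $u$ we have $h(u)=0$. $\square$

**Proposition 3.4.**

*(i) Let $Z\in\mathcal K$, and let $A_j$ be decreasing events with $\mathbb P(A_j)\to0$. There are $Z^j\in\mathcal K$ with $Z^j=0$ on $A_j$ and $Z^j\uparrow Z$.*

*(ii) For every $Y$ with $0\le Y\le M$ there is $Z\in\mathcal K$ with $E[|Z-Y|]\le\gamma$. If $Y>0$, one can take $Z>0$.*

*Proof.* (i): We may assume $Z\neq0$. Then $Z_1\ne0$ by lemma 3.1(ii), and $Z_0=z[Z_1,h]$ for some $h$. The sets $H_j:=\{u\mid(u,i)\notin A_j\text{ for }i=0,1,2\}$ increase to a set of full measure. Put
$$Z^j:=\big(z[Z_11_{H_j},h1_{H_j}],\ Z_11_{H_j},\ Z_21_{H_j}\big),$$
and $Z^j:=0$ for the finitely many $j$ with $Z_11_{H_j}=0$. Lemma 3.3 gives the claim.

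(ii): Let $W\equiv M$ and put $Z_0:=z[W,Y_0/M]$, $Z_1:=W$ and $Z_2(u):=Mu$. Then $Z\in\mathcal K$ and $Z_0\le Y_0$, and $Z>0$ if $Y>0$. By lemma 3.2, $F_W(x)\le x/M+p(1+\log M)$. By (3.6), $F_W(\int_0^1Z_0)=\int_0^1Y_0/M$. Therefore $\int_0^1(Y_0-Z_0)\le pM(1+\log M)$. The other two copies of $[0,1]$ contribute at most $2pM$ to $E[|Z-Y|]$. $\square$

The last result of this section exploits (3.4). We use Marstrand's projection theorem in the following form [10, theorem 9.7]. If $\mu$ is a finite compactly supported measure on $\mathbb R^d$ with $\iint|x-y|^{-1}\mu(dx)\mu(dy)<\infty$, then for almost every unit vector $\theta$ the image of $\mu$ under $x\mapsto\theta\cdot x$ is absolutely continuous.

**Proposition 3.5.** *If a law-invariant linear subspace $\mathcal Y\subset L^\infty$ contains some $Z\in\mathcal K\setminus\{0\}$, then $\mathcal Y=L^\infty$.*

*Proof.* Call a random variable, on any probability space, *admissible* if it has the law of an element of $\mathcal Y$. Every law on $\mathbb R^d$ can be realized on $\Omega$. Hence linear combinations of admissible variables on a common space are admissible.

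*step 1: an admissible law which is not singular.* The variable $Z':=(Z_0,Z_2,Z_1)$ has the same law as $Z$. By lemma 3.1(ii) there is $a>0$ with $|\{Z_1\ge a\}|>0$. Let $\nu$ be the image of Lebesgue measure on this set under $u\mapsto(Z_1(u),uZ_1(u))$. The joint law of $(Z,Z')$ dominates $p\nu$.

The map $(x,y)\mapsto y/x$ is Lipschitz on $[a,M]\times[0,M]$ and recovers $u$. So there is $L$ such that every ball of radius $r$ has $\nu$-measure at most $Lr$. Balls of radius $r$ in $\mathbb R^4$ then have $\nu\otimes\nu$-measure at most $L^2r^2$, and the projection theorem applies to $\nu\otimes\nu$. Taking a suitable linear combination of the four coordinates of two independent copies of $(Z,Z')$, we obtain an admissible variable whose law $\sigma$ has a non-zero absolutely continuous part. Thus $\sigma(dx)\ge c1_J(x)\,dx$ for some $c>0$ and some bounded Borel set $J$ with $|J|>0$.

*step 2: centered uniform variables are admissible.* By continuity of translations in $L^1(\mathbb R)$, there is $\delta>0$ such that $J_s:=J\cap(J-s)$ has measure at least $|J|/2$ for $|s|\le\delta$. Let $\pi$ be the law of $(x,x+s)$, where $s$ is uniform on $[-\delta,\delta]$ and, given $s$, the point $x$ is uniform on $J_s$. Since $J_s+s=J_{-s}$, the two marginals of $\pi$ coincide. The common marginal $\lambda$ has density at most $(2/|J|)1_J$.

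Choose an integer $k$ with $\lambda/k\le\sigma$. Adding to $\pi/k$ the image of $\sigma-\lambda/k$ on the diagonal gives a law on $\mathbb R^2$ with both marginals $\sigma$. The difference of its coordinates is admissible. It is uniform on $[-\delta,\delta]$ with probability $1/k$, and zero otherwise. A sum of $k$ such variables with disjoint supports is uniform on $[-\delta,\delta]$. By scaling, all centered uniform variables are admissible.

*step 3: conclusion.* Let $Y$ take values in $[0,1]$, and let $U$ be uniform on $[0,1]$ and independent of $Y$, on an enlarged space. Put $A:=\{U+Y\ge1\}$, an event of probability $E[Y]$. The variable $U':=U+Y-1_A$ is again uniform on $[0,1]$. So
$$Y-1_A=(U'-\tfrac12)-(U-\tfrac12)$$
is admissible. The same argument applied to the constant $E[Y]$ shows that the law of $E[Y]-1_A$ is admissible. Subtracting, $Y-E[Y]$ is admissible. Hence $\mathcal Y$ contains all bounded centered variables. Since it also contains $Z$, and $E[Z]>0$, it equals $L^\infty$. $\square$

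## 4 Proof of theorems 2.1 and 2.2

Let $D:=\{Z\in\mathcal K\mid E[Z]=1\}$ and $\psi(X):=\sup_{Z\in D}E[ZX]$. Proposition 3.4(ii) with $Y\equiv M$ gives a strictly positive $\widehat Z\in\mathcal K$ with $E[\widehat Z]\ge M-\gamma>1$. Since $\mathcal K$ is convex and contains $0$, we have $\widehat Z/E[\widehat Z]\in D$.

The set $D$ is convex, closed in $L^1$ and uniformly bounded, hence weakly compact in $L^1$. By separation, $\psi^*$ is $0$ on $D$ and $\infty$ elsewhere. Clearly $\psi$ is monotone, positively homogeneous and normalized. It is sensitive because $D$ has a strictly positive element.

*step 1: properness, convexity and l.s.c.* Let $Z\in D$ and $X\in L^0$, and let $A_j\supset\{|X|>j\}$ be decreasing events with $\mathbb P(A_j)\to0$. We claim that for large $j$ there are
$$\widetilde Z^j\in D\quad\text{with}\quad\widetilde Z^j=0\text{ on }A_j\quad\text{and}\quad\liminf_jE[\widetilde Z^jX]\ge E[ZX].\tag{4.1}$$
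Take $Z^j\uparrow Z$ and $\widehat Z^j\uparrow\widehat Z$ from proposition 3.4(i), and fix $i$ with $E[\widehat Z^i]>1$. For $j\ge i$ put
$$\widetilde Z^j:=(1-\lambda_j)Z^j+\lambda_j\widehat Z^i,\qquad\lambda_j:=\frac{1-E[Z^j]}{E[\widehat Z^i]-E[Z^j]}.$$
Then $\widetilde Z^j\in D$ vanishes on $A_j$, $\lambda_j\to0$, and $E[\widehat Z^iX]$ is finite. If $E[ZX^-]<\infty$, then $E[Z^jX]\to E[ZX]$ by monotone convergence. Otherwise $E[ZX]=-\infty$. This proves (4.1).

Since $E[\widetilde Z^jX]$ is finite, $\psi>-\infty$. Applying (4.1) to $X+Y$ with $A_j=\{|X|+|Y|>j\}$ gives
$$E[Z(X+Y)]\le\liminf_j\big(E[\widetilde Z^jX]+E[\widetilde Z^jY]\big)\le\psi(X)+\psi(Y).$$
So $\psi$ is sublinear.

Suppose that $X^j\to X$ in probability and $\psi(X^j)\le c$. After passing to a subsequence, the convergence is almost sure. For $\epsilon>0$ apply (4.1) with
$$A_j=\{|X|>j\}\cup\Big\{\sup_{l\ge j}|X^l-X|>\epsilon\Big\}.$$
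Then $E[\widetilde Z^jX]\le E[\widetilde Z^jX^j]+\epsilon\le c+\epsilon$. Hence $\psi(X)\le c$, and $\psi$ is l.s.c.

*step 2: continuity from above.* Let $X^j\in L^\infty$ decrease to $X$, which may take the value $-\infty$; here $0\cdot\infty:=0$. Then
$$\psi(X^j)\downarrow\sup_{Z\in D}E[ZX].\tag{4.2}$$
Indeed, for real $c\le\lim_j\psi(X^j)$ the sets $\{Z\in D\mid E[ZX^j]\ge c\}$ are non-empty, weakly compact and decreasing. A common element satisfies $E[ZX]\ge c$ by monotone convergence. The reverse inequality is clear. Formula (4.2) contains both monotone continuity and bounded continuity, so $\psi\in\Psi_0$.

*step 3: theorem 2.1(i) and (iv).* Let $Y\in D_M$ and take $Z\in\mathcal K$ with $E[|Z-Y|]\le\gamma$. If $E[Z]\ge1$, then $Z/E[Z]\in D$ is within $L^1$-distance $\gamma$ of $Z$. If $E[Z]<1$, then $(1-\lambda)Z+\lambda\widehat Z\in D$ for some $0<\lambda\le\gamma/(M-\gamma-1)$, and this element is within distance $\lambda M$ of $Z$. In both cases (3.1) shows that $Y$ is within distance $\eta$ of $D$. As $D\subset D_M$, assertion (i) follows. Assertion (iv) follows from proposition 3.5.

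*step 4: theorem 2.1(ii) and (iii).* Every $Z\in D$ satisfies $1\le M|\{Z_0>0\}|+2pM$. By (3.1),
$$|\{Z_0>0\}|\ge\frac1{2M}\ge\frac{c_n}4\quad\text{for all }n\in N.\tag{4.3}$$
Since $1-2p\ge1/2$, lemma 3.1(i) with $B=\{Z_0>0\}$ yields
$$\mathbb P(Z^\dagger\ge e^{n/2})\ge c_n/8\quad\text{whenever }Z\in D\text{ and }n\in N\text{ satisfy (3.5)}.\tag{4.4}$$
For $n=n_k$ condition (3.5) always holds. So for $t_k\le t<t_{k+1}$, by (3.2),
$$\mathbb P(Z^\dagger>t)\ge\mathbb P(Z^\dagger\ge e^{n_k/2})\ge p2^{-k}/8>\mathbb P(V_0>t).\tag{4.5}$$
This is (ii).

Given $V$, choose $s_k\uparrow\infty$ with $\mathbb P(V>s_k)<p2^{-k}/8$. Each value $p2^{-k}$ occurs infinitely often, so there are $m_k\in N_1$ with $c_{m_k}=p2^{-k}$ and $e^{m_k/2}>s_{k+1}$. Put
$$X:=\Big(0,\ -\sum_{k\ge1}e^{m_k}\rho_{m_k}1_{S_{m_k}},\ 0\Big).$$
By the Borel–Cantelli lemma, $X\in L^0_-$. If $Z\in D$ and $E[ZX]>-\infty$, then
$$\sum_ke^{m_k}\rho_{m_k}\int_{S_{m_k}}Z_1<\infty.$$
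Hence (3.5) holds for $n=m_k$ and all large $k$. The estimate (4.5), with $s_k,m_k,V$ in place of $t_k,n_k,V_0$, gives $Z^\dagger\succ V$. This completes the proof of theorem 2.1.

*step 5: theorem 2.2(i).* Write $\mathcal B=\bigcup_i\mathcal B_i$ with each $\mathcal B_i$ bounded in probability, and let $D^i:=\{Z\in D\mid Z^\dagger\in\mathcal B_i\}$. By Baire's theorem it suffices to find, for all $i,j\in\mathbb N$, a dense open subset of $L^0_-$ on which $E[ZX]\le-j$ for every $Z\in D^i$.

For $k\ge1$ choose $n\in N_1$ with $c_n=p2^{-k}$, so large that $\mathbb P(|R|\ge e^{n/2})<c_n/8$ for all $R\in\mathcal B_i$. Put $S:=S_n\times\{1\}$ and $\beta:=pe^{-n}/\rho_n$. By (4.4), every $Z\in D^i$ violates (3.5), which means $E[Z1_S]>\beta$. The set
$$O_k:=\big\{X\in L^0_-\ \big|\ \mathbb P(S\cap\{X\ge-2j/\beta\})<\beta/(2M)\big\}$$
is open in $L^0_-$. For $X\in O_k$ and $Z\in D^i$ we have $E[Z1_{\{X<-2j/\beta\}}]\ge\beta/2$, and so $E[ZX]\le-j$. Any element of $L^0_-$ can be moved into $O_k$ by changing it on $S$, and $\mathbb P(S)\le2^{-k}$. Thus $\bigcup_kO_k$ is dense and open.

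*step 6: theorem 2.2(ii).* Let $\mathbb P(B)>0$, and put
$$B_0:=\{u\mid(u,0)\in B\},\qquad D(B):=\{Z\in D\mid Z=0\text{ off }B\}.$$
Let $t_k\le t<t_{k+1}$ and $n=n_k$. For large $k$ there is an event $C\subset B$ such that
$$\mathbb P(C)\ge c_n/8\qquad\text{and}\qquad E[Z1_C]\le e^{-n/2}\quad\text{for all }Z\in D(B).$$
Indeed, if $|B_0|=0$, then $D(B)$ is empty by (4.3), and we take $C=B$. Otherwise we take $C=B_0^{(n)}\times\{0\}$ and use lemma 3.1(i).

Put $Y^j:=(t+1)1_C-1-j1_{B^c}$. By (4.2) and (3.2),
$$\lim_j\psi(Y^j)=\sup_{Z\in D(B)}\big((t+1)E[Z1_C]-1\big)\le(t+1)e^{-n/2}-1<0.$$
So $Y:=Y^j$ satisfies $\psi(Y)\le0$ for large $j$. Moreover $Y\ge-1$ on $B$, $Y=t$ on $C$, and $\mathbb P(C)>\mathbb P(V_0>t)$ by (3.2). $\square$
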